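\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hmargin=1in,vmargin=1.2in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumpt}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spow}[1]{^{\langle #1\rangle}}

\title{A Short Proof of Normal Approximation for the\\ Studentized Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample Maximum Mean Discrepancy (MMD) is a standard statistic for comparing two distributions. Gao and Shao proved a central limit theorem and a Berry--Esseen bound for its studentized version when the dimension grows with the sample sizes. We give an elementary proof of both in about two pages. The variance estimator is treated as the squared length of a projection, and the probabilistic estimates come from deleting the terms on which a given summand depends. The only result we quote is the textbook bound on the solution of Stein's equation. The proof improves the exponent in the Berry--Esseen bound from $1/(3+2\tau)$ to $1/(2+2\tau)$, has numerical constants, and allows arbitrarily unbalanced samples. We also give short proofs of their explicit rate of convergence and of their power theorem, both in stronger form.
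\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples from distributions $F_X$ and $F_Y$ on $\R^p$. A popular test of $H_0:F_X=F_Y$ is based on the maximum mean discrepancy (MMD) [\cite{gretton2012}]. For fixed $p$, its limiting null law depends on $F_X$. \cite{gaoshao} showed that in high dimension a studentized sample MMD is instead approximately standard normal. Their main result is a central limit theorem (CLT) together with a Berry--Esseen bound that implies it (Theorems 16 and 17 there). Both are stated in terms of the moment of order $2+2\tau$ of the kernel, for any $0<\tau\le1$.

Their proof takes the martingale route of \cite{hall1984} and \cite{gao2021}. The numerator is analyzed through a Hoeffding decomposition, a Mercer expansion, the Rosenthal and von Bahr--Esseen inequalities, and the martingale Berry--Esseen theorem of \cite{haeusler1988}. The variance estimator is expanded into five U-statistics of order four, for which a two-sample moment inequality is developed.

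Degenerate U-statistics have also been studied by Stein's method [\cite{rinott1997}, \cite{dobler2017}]. Bounds in the Kolmogorov distance are given by \cite{privault2022} and \cite{dobler2023}, and by \cite{liu2025} with an application to distance correlation. When fourth moments are controlled, such bounds can give a better rate in the sample size than ours. They are substantial theorems, however, and quoting one of them would move the difficulty elsewhere, as quoting Haeusler's theorem does.

In this article we prove the theorem of Gao and Shao directly, for all $0<\tau\le1$, without quoting any limit theorem or any moment inequality for sums. The argument is shorter for three reasons. First, the numerator and the denominator are functions of one projected array, and the array being projected has uncorrelated entries under the null. This removes the Hoeffding and Mercer expansions and all U-statistics of order four. Second, we do not order the observations. The part of the numerator that involves a given observation has mean zero given all the others, so a single first-order expansion in Stein's equation replaces the martingale theorem. The weights then enter only through two bounds that hold by symmetry. Lastly, the two moment inequalities we need follow in a few lines from the same deletion device, and one of them serves both the numerator and the denominator.

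Several ingredients are known. The $\mathcal U$-centering of \cite{szekely2014} is identified as a least-squares projection by \cite{zhang2026}; we reprove this and use it to bound the error of the studentizer. The leave-one-out identity is an instance of the Stein couplings of \cite{chen2010}. The closest treatment of the numerator that we know is by \cite{liu2026}, who uses such couplings to obtain Wasserstein bounds for unstudentized degenerate U-statistics of dependent data, with moments of order at least four. The split of a conditional variance into diagonal and off-diagonal parts goes back to \cite{hall1984}, and our last step, from the standardized to the studentized statistic, is the usual one, also used by \cite{gaoshao}. Our contribution is the short complete argument and the sharper statements it yields.

Section~\ref{sec:mmd} writes the sample MMD as an inner product of arrays. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} concludes. The proofs are in Appendix~\ref{app:main}, and the auxiliary lemmas are in Appendix~\ref{app:aux}. The proof of the main theorem consists of \ref{pf:proj}--\ref{pf:main} and Appendix~\ref{app:aux}.

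Throughout, $n,m\ge2$, and
\[
N=n+m,\qquad \ell=\min\{n,m\},\qquad K=\binom N2,\qquad \nu=K-N=\frac{N(N-3)}2 .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_r=(\E|\xi|^r)^{1/r}$, and $\Phi$ for the standard normal distribution function. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

\section{Maximum Mean Discrepancy and Its Array Form}\label{sec:mmd}

Let $k$ be a symmetric measurable kernel whose diagonal value $k(x,x)=a_0$ is constant, as the variance estimator of \cite{gaoshao} requires. Examples are the Euclidean distance and the negatives of the Gaussian and Laplacian kernels. We need no definiteness condition. The (squared) MMD is $\ce=\E h$, where
\[
h=\frac12\sum_{i,j=1}^2k(X_i,Y_j)-k(X_1,X_2)-k(Y_1,Y_2).
\]

Denote the pooled sample by $(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$. An \emph{array} is a vector $b\in\R^K$ with entries $b_{ij}=b_{ji}$ indexed by the pairs $i\ne j$, and $\langle b,b'\rangle=\sum_{i<j}b_{ij}b'_{ij}$. Its $i$-th row is $(b_{ij})_{j\ne i}$. The unbiased estimator of $\ce$ is
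\[
\ce_{n,m}=\langle w,a\rangle,\qquad a_{ij}=k(Z_i,Z_j),\qquad
w_{ij}=\begin{cases}-2/\{n(n-1)\},& i<j\le n,\\ 2/(nm),& i\le n<j,\\ -2/\{m(m-1)\},& n<i<j.\end{cases}
\]
We call an array \emph{additive} if it has the form $(u_i+u_j)$, and we let $Q$ be the orthogonal projection of $\R^K$ onto the orthogonal complement of the additive arrays.

\section{Studentized Statistic and Its Normal Approximation}\label{sec:theory}

\subsection{Studentized Statistic}

The statistic of \cite{gaoshao} is
\[
T=\frac{\ce_{n,m}}{\sqrt{c_{n,m}\cv^*}},\qquad
\cv^*=\frac1{N(N-3)}\sum_{i\ne j}(A^*_{ij})^2-\frac{a_0^2}{(N-1)(N-3)},
\]
where $c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)}=|w|^2$ and, with $a_{ii}=a_0$,
\[
A^*_{ij}=a_{ij}-\frac1{N-2}\sum_{t=1}^N(a_{it}+a_{jt})+\frac1{(N-1)(N-2)}\sum_{s,t=1}^Na_{st}.
\]
We set $T=0$ if $\cv^*=0$. The formula for $\cv^*$ is a residual mean square; compare \cite{zhang2026}.

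\begin{proposition}\label{prop:proj}
The projection $Q$ has rank $\nu$, and $\ce_{n,m}=\langle w,Qa\rangle$ and $\cv^*=|Qa|^2/\nu$. Moreover, $\ce_{n,m}=\langle w,r\rangle$ and $\cv^*=|Qr|^2/\nu$ for every array $r$ such that $a-r$ is additive.
\end{proposition}

\subsection{Asymptotic Distribution}

In this subsection and the next, $H_0$ holds, $Z$ is a further independent observation, and $\E|k(Z_1,Z_2)|^{2+2\tau}<\infty$ for a given $0<\tau\le1$. The centered and doubly centered kernels are
\[
\tilde k(x,y)=k(x,y)-\E k(Z_1,Z_2),\qquad d(x,y)=\tilde k(x,y)-\E\tilde k(x,Z)-\E\tilde k(Z,y).
\]
Write $d_{ij}=d(Z_i,Z_j)$, $g=d_{12}d_{13}d_{24}d_{34}$ and $\cv^2=\E d_{12}^2$, and suppose $\cv>0$. These $g$ and $\cv^2$ are the quantities $g^k$ and $\cv_k^2(Z)$ of \cite{gaoshao}. Their results are expressed through
\[
\Delta=\frac{\E|\tilde k(Z_1,Z_2)|^{2+2\tau}}{N^\tau\cv^{2+2\tau}}+\frac{(\E g)^{(1+\tau)/2}}{\cv^{2+2\tau}},
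\]
and ours through
\[
\eps=\left(\frac{\E|d_{12}|^{2+2\tau}}{\ell^\tau\cv^{2+2\tau}}\right)^{1/(2+2\tau)},\qquad \kappa=\frac{(\E g)^{1/2}}{\cv^2}.
\]
Conditional expectation contracts $L^r$, so $\|d_{12}\|_r\le3\|\tilde k(Z_1,Z_2)\|_r$. Since $\tau/(2+2\tau)\le1/4$, it follows that
\begin{equation}\label{eq:compare}
\eps\le3(N/\ell)^{1/4}\Delta^{1/(2+2\tau)},\qquad \kappa\le\Delta^{1/(1+\tau)}.
\end{equation}

We first quantify the ratio-consistency of the variance estimator, and then state the CLT.

\begin{proposition}\label{prop:ratio}
Under the null, $\E|\cv^*/\cv^2-1|\le14\eps^2$.
\end{proposition}

\begin{theorem}\label{thm:clt}
Under the null, let $n$, $m$, $p$, $k$ and $F_X$ vary so that $\eps+\kappa\to0$. Then $T$ converges in distribution to $\mathcal N(0,1)$. In particular, this holds if $n/N\to\rho\in(0,1)$ and $\Delta\to0$.
\end{theorem}

The last sentence is Theorem 16 of \cite{gaoshao}.

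\subsection{Rate of Convergence}

The CLT is a consequence of the following bound, which is the main theorem.

\begin{theorem}\label{thm:be}
Under the null, for all $n,m\ge2$, all $p$ and all $0<\tau\le1$,
\begin{equation}\label{eq:be}
\sup_{x\in\R}|\Prob(T\le x)-\Phi(x)|\le114\,\eps+3\kappa.
\end{equation}
Consequently,
\begin{equation}\label{eq:be2}
\sup_{x\in\R}|\Prob(T\le x)-\Phi(x)|\le345\,(N/\ell)^{1/4}\min\{1,\Delta\}^{1/(2+2\tau)}.
\end{equation}
\end{theorem}

Theorem 17 of \cite{gaoshao} assumes a finite fourth moment and $n/N\to\rho\in(0,1)$, and gives the bound $C(\rho,\tau)\Delta^{1/(3+2\tau)}$. It follows from \eqref{eq:be2}, because $N/\ell\to1/\min\{\rho,1-\rho\}$ and $\min\{1,\Delta\}^{1/(2+2\tau)}\le\Delta^{1/(3+2\tau)}$.

To express the bound through $p$, let $s_0^2=\E|Z_1-Z_2|^2$, and let $\Sigma$ be the covariance matrix of $Z=(z_1,\dots,z_p)^\top$.

\begin{assumpt}\label{as:rate}
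For some $B\ge1$ and some integer $1\le\alpha<p$:
\begin{enumerate}
\item[(i)] $k(x,y)=f(|x-y|)$, where $f$ is twice differentiable on $[0,\infty)$, $f'(s_0)\ne0$ and $s_0\sup|f''|\le B|f'(s_0)|$;
\item[(ii)] $(z_s)_{s\le t}$ is independent of $(z_s)_{s>t+\alpha}$ for each $t$;
\item[(iii)] $\max_t\E z_t^{16}\le B$, $s_0^2\ge p/B$ and $\|\Sigma\|_F^2\ge\alpha p/B$.
\end{enumerate}
\end{assumpt}

The ratio $s_0\sup|f''|/|f'(s_0)|$ is $0$ for $f(s)=s$, is $e^{s_0^2/(2\gamma^2)}$ for $f(s)=-e^{-s^2/(2\gamma^2)}$, and is $(s_0/\gamma)e^{s_0/\gamma}$ for $f(s)=-e^{-s/\gamma}$. Thus (i) covers the three standard kernels when $s_0/\gamma$ is bounded.

\begin{proposition}\label{prop:rate}
Under the null and Assumption~\ref{as:rate},
\[
\sup_{x\in\R}|\Prob(T\le x)-\Phi(x)|\le C(B)\big\{\ell^{-1/4}+(\alpha/p)^{1/2}\big\}.
\]
\end{proposition}

Proposition 19 of \cite{gaoshao} has the rate $(1/N+\alpha/p)^{1/5}$. The conditions used in its proof, namely their Assumptions 1(i)--(iii) and 2, imply Assumption~\ref{as:rate} for nonconstant $f$.

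\subsection{Power Analysis}

Under the alternative, an upper bound on $\cv^*$ is all that is needed, and Proposition~\ref{prop:proj} supplies one.

\begin{theorem}\label{thm:power}
Suppose that every $a_{ij}$ has a finite second moment and that $\ce>0$. For all $t>0$,
\[
\Prob(T\le t)\le\Big(128+\frac{144t^2}{\ell}\Big)\frac{\E h^2}{\ell\,\ce^2}.
\]
\end{theorem}

When $n/N\to\rho\in(0,1)$, the power therefore tends to one if $N\ce^2/\E h^2\to\infty$. This is one of the five limit conditions in Theorem 20 of \cite{gaoshao}, and the other four can be dropped.

\section{Discussion}\label{sec:disc}

The null theory of the studentized MMD rests on two facts: the statistic ignores additive arrays, and a doubly centered kernel has mean zero in each argument. The Euclidean structure is used only in Proposition~\ref{prop:rate}, so the three theorems hold on any measurable sample space. We do not claim that the term $\ell^{-1/4}$ is optimal. It comes from smoothing an indicator and from applying Markov's inequality to the studentizer, and we have kept both steps crude for the sake of brevity.

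\begin{appendices}

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:proj}}\label{pf:proj}

The map $u\mapsto(u_i+u_j)$ is injective for $N\ge3$, so $Q$ has rank $K-N$. Since $\langle b,(u_i+u_j)\rangle=\sum_iu_i\sum_{j\ne i}b_{ij}$, the range of $Q$ consists of the arrays with zero row sums. The array $w$ is one of them, which proves the claims about $\ce_{n,m}$.

Put $s_i=\sum_{j\ne i}a_{ij}$, $s=\sum_is_i$ and
\[
A_{ij}=a_{ij}-\frac{s_i+s_j}{N-2}+\frac{s}{(N-1)(N-2)}.
\]
Then $a-A$ is additive, and the $i$-th row sum of $A$ is $s_i-\frac{(N-2)s_i+s}{N-2}+\frac s{N-2}=0$. Hence $A=Qa$. Including the diagonal terms gives $A^*_{ij}=A_{ij}-a_0/(N-1)$. As $A$ is orthogonal to constant arrays,
\[
\frac1{N(N-3)}\sum_{i\ne j}(A^*_{ij})^2=\frac1\nu\Big(|A|^2+\frac{Ka_0^2}{(N-1)^2}\Big)=\frac{|Qa|^2}\nu+\frac{a_0^2}{(N-1)(N-3)}.
\]
Finally, $Qr=Qa$ whenever $a-r$ is additive. \qed

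\subsection{Proof of Proposition \ref{prop:ratio}}

Rescale $k$ so that $\cv=1$. The array $d=(d_{ij})$ differs from $a$ by an additive array, so Proposition~\ref{prop:proj} gives
\[
\nu(\cv^*-1)=\big(|d|^2-K\big)-\big(|(I-Q)d|^2-N\big).
\]
Because $\E d(x,Z)=0$, the $d_{ij}$ are orthonormal in $L^2$. Thus $\E|(I-Q)d|^2=\operatorname{tr}(I-Q)=N$. Next, $d_{ij}^2$ is independent of the family of entries whose index pair avoids $\{i,j\}$, and the remaining entries form a fraction $(2N-3)/K\le4/N\le2/\ell$ of the array. Lemma~\ref{lem:moments}(ii), with equal weights and $\theta=2/\ell$, gives $\E\big||d|^2/K-1\big|\le2\eps^2$. Since $N\ge4$ and $\eps^2\ge\ell^{-1/2}\ge2/N$,
\[
\E|\cv^*-1|\le\frac{2K\eps^2+2N}{\nu}\le6\eps^2+\frac{16}N\le14\eps^2. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorems \ref{thm:clt} and \ref{thm:be}}\label{pf:main}

By \eqref{eq:compare}, it suffices to prove \eqref{eq:be}. We may assume that $\cv=1$ and $\eps\le1/2$. Put $b=w/|w|$ and
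\[
W=\sum_{i<j}b_{ij}d_{ij},\qquad S_i=\sum_{j\ne i}b_{ij}d_{ij},\qquad \sigma_i^2=\E S_i^2=\sum_{j\ne i}b_{ij}^2.
\]
Then $\sum_iS_i=2W$ and $\sum_i\sigma_i^2=2$. By Proposition~\ref{prop:proj}, $T=W/\sqrt{\cv^*}$ when $\cv^*>0$. The value of $\sigma_i$ is constant within each sample, and each entry of a row of $b$ occurs at least $\ell-1\ge\ell/2$ times in that row. Therefore
\begin{equation}\label{eq:weights}
\sigma_i^2\le2/\ell,\qquad b_{ij}^2/\sigma_i^2\le2/\ell.
\end{equation}

\emph{Step 1: two estimates for $S_i$.} Each $d_{ij}$ has mean zero given all observations except $Z_j$. By Lemma~\ref{lem:moments}(i), \eqref{eq:weights} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lyap}
\E|S_i|^{2+\tau}\le8\sigma_i^{2+\tau}\E|d_{12}|^{2+\tau}\le8\sigma_i^2(2/\ell)^{\tau/2}\big(\E|d_{12}|^{2+2\tau}\big)^{1/2}\le12\sigma_i^2\eps^{1+\tau}.
\end{equation}
Let $\E_i$ denote integration over $Z_i$ alone, and let $\eta(x,y)=\E[d(x,Z)d(y,Z)]$. With all indices different from $i$,
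\[
\E_iS_i^2=\sum_{j}b_{ij}^2\,\eta(Z_j,Z_j)+2\sum_{j<t}b_{ij}b_{it}\,\eta(Z_j,Z_t).
\]
The variables $\eta(Z_j,Z_j)$ are independent and nonnegative with mean one. By Jensen's inequality, their moment of order $1+\tau$ is at most $\E|d_{12}|^{2+2\tau}$. Lemma~\ref{lem:moments}(ii), with weights $b_{ij}^2/\sigma_i^2$ and $\theta=2/\ell$, shows that the first sum is within $2\sigma_i^2\eps^2$ of $\sigma_i^2$ in $L^1$. The terms of the second sum are orthogonal because $\E\eta(x,Z)=0$, and $\E\eta(Z_1,Z_2)^2=\E g=\kappa^2$. The off-diagonal part thus has second moment $4\kappa^2\sum_{j<t}b_{ij}^2b_{it}^2\le2\sigma_i^4\kappa^2$. Hence
\begin{equation}\label{eq:condvar}
\E|\E_iS_i^2-\sigma_i^2|\le\sigma_i^2(2\eps^2+\sqrt2\,\kappa).
\end{equation}

\emph{Step 2: Stein's equation.} Fix $x$. Let $\chi$ equal $1$ on $(-\infty,x]$, equal $0$ on $[x+\eps,\infty)$, and be linear in between. The function $\psi$ given by Lemma~\ref{lem:stein} satisfies $|\psi'|\le2$ and
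\begin{equation}\label{eq:holder}
|\psi'(s)-\psi'(t)|\le4\min\{1,|s-t|/\eps\}\le4\eps^{-\tau}|s-t|^\tau.
\end{equation}
The variable $W_i=W-S_i$ does not involve $Z_i$, and $\E_iS_i=0$. So $\E[S_i\psi(W_i)]=0$, and
\begin{align*}
\E[S_i\psi(W)]-\sigma_i^2\E\psi'(W)
={}&\E\big[S_i\{\psi(W)-\psi(W_i)-S_i\psi'(W_i)\}\big]\\
&+\sigma_i^2\,\E[\psi'(W_i)-\psi'(W)]+\E\big[(\E_iS_i^2-\sigma_i^2)\psi'(W_i)\big].
\end{align*}
By \eqref{eq:holder} and $\sigma_i^2\E|S_i|^\tau\le\E|S_i|^{2+\tau}$, each of the first two terms is at most $4\eps^{-\tau}\E|S_i|^{2+\tau}$ in absolute value. By \eqref{eq:lyap} and \eqref{eq:condvar}, the right side is then at most $\sigma_i^2(96\eps+4\eps^2+2\sqrt2\,\kappa)$ in absolute value. Summing over $i$ and dividing by two,
\[
\Big|\E\chi(W)-\int\chi\,d\Phi\Big|=|\E[\psi'(W)-W\psi(W)]|\le98\eps+3\kappa.
\]
Since $\chi$ lies between the indicators of $(-\infty,x]$ and $(-\infty,x+\eps]$, and $\Phi$ is $1$-Lipschitz,
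\begin{equation}\label{eq:W}
\sup_x|\Prob(W\le x)-\Phi(x)|\le99\eps+3\kappa.
\end{equation}

\emph{Step 3: studentization.} By Proposition~\ref{prop:ratio} and Markov's inequality, $|\sqrt{\cv^*}-1|\le|\cv^*-1|\le\eps$ outside an event of probability at most $14\eps$. Therefore
\[
\Prob(W\le x-\eps|x|)-14\eps\le\Prob(T\le x)\le\Prob(W\le x+\eps|x|)+14\eps.
\]
As $\eps\le1/2$, we have $|\Phi(x\pm\eps|x|)-\Phi(x)|\le\eps|x|\Phi'(x/2)\le\eps$. Together with \eqref{eq:W}, this proves \eqref{eq:be}. \qed

\subsection{Proof of Proposition \ref{prop:rate}}

Take $\tau=1$ and put $\beta=\alpha/p$. Constants $C$ depend only on $B$, and we may assume that $\beta$ is smaller than a suitable constant depending on $B$. Multiplying $k$ by a nonzero number changes neither $\eps$ nor $\kappa$, so we may bound them assuming $s_0f'(s_0)=1$.

Let $u=|Z_1-Z_2|/s_0-1$ and $D=|Z_1-Z_2|^2/s_0^2-1=2u+u^2$. Since $u\ge-1$, we have $|u|\le|D|$, and Taylor's formula gives
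\[
k(Z_1,Z_2)=f(s_0)+D/2+R,\qquad |R|\le(B+1)u^2/2\le BD^2.
\]
The variable $s_0^2D$ is a sum of $p$ centered terms, one for each coordinate, with $L^8$ norms at most $C$. The terms in a residue class modulo $\alpha+1$ are independent. Applying Lemma~\ref{lem:moments}(i) to each class gives
\[
\|D\|_8\le Cs_0^{-2}(\alpha+1)\sqrt{p/(\alpha+1)}\le C\sqrt\beta,\qquad \|R\|_4\le C\beta.
\]
Double centering removes constants and increases $L^4$ norms by a factor of at most four. With $\mu=\E Z$, it follows that $\|d_{12}\|_4\le C\sqrt\beta$ and
\[
d(x,y)=-s_0^{-2}(x-\mu)^\top(y-\mu)+\bar R(x,y),\qquad \|\bar R(Z_1,Z_2)\|_2\le C\beta.
\]
Since $s_0^2\le2Bp$, we obtain $\cv\ge\|\Sigma\|_F/s_0^2-C\beta\ge\sqrt\beta/C$. Thus $\eps\le C\ell^{-1/4}$.

Let $\mathcal D$ be the integral operator on $L^2(F_X)$ with kernel $d$. The kernel $(x-\mu)^\top(y-\mu)$ defines an operator of norm $\|\Sigma\|_{\rm op}$, and $\|\Sigma\|_{\rm op}\le(2\alpha+1)B$ because $\Sigma$ is banded. The operator defined by $\bar R$ has norm at most $\|\bar R(Z_1,Z_2)\|_2$. Hence $\|\mathcal D\|_{\rm op}\le C\beta$. As $\eta(x,\cdot)=\mathcal D\,d(x,\cdot)$, we have $\E g=\E\eta(Z_1,Z_2)^2\le\|\mathcal D\|_{\rm op}^2\cv^2$. So $\kappa\le C\beta/\cv\le C\sqrt\beta$, and \eqref{eq:be} gives the result. \qed

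\subsection{Proof of Theorem \ref{thm:power}}

Let $H=\E h^2$. With $Z_i'$ an independent copy of $Z_i$, put
\[
u_i=\E[k(Z_i,Z_i')\mid Z_i]-\tfrac12\E k(Z_i,Z_i'),\qquad r_{ij}=a_{ij}-u_i-u_j.
\]
The $u_i$ cancel in $h$, so
\[
h=\frac12\sum_{i,j=1}^2r_{i,n+j}-r_{12}-r_{n+1,n+2}.
\]
The last two terms are doubly centered, so each is orthogonal to all the other terms. For two distinct terms in the double sum, the mean of their product is the mean square of a conditional expectation if they share an index, and a squared mean otherwise. In both cases it is nonnegative. Hence $H\ge\E r_{1,n+1}^2+\E r_{12}^2+\E r_{n+1,n+2}^2$, and so $\E r_{ij}^2\le H$ for every pair.

Entries of $r$ with disjoint index pairs are independent. Proposition~\ref{prop:proj} now gives
\[
\E\cv^*\le\frac{\E|r|^2}{\nu}\le3H,\qquad
\operatorname{Var}(\ce_{n,m})\le H\sum_i\Big(\sum_{j\ne i}|w_{ij}|\Big)^2=\frac{16H}n+\frac{16H}m\le\frac{32H}\ell.
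\]
If $\ce_{n,m}>\ce/2$, then $Qa\ne0$ and $\cv^*>0$, so $T\le t$ forces $t^2c_{n,m}\cv^*>\ce^2/4$. Since $c_{n,m}\le12/\ell^2$, the Chebyshev and Markov inequalities yield
\[
\Prob(T\le t)\le\frac{128H}{\ell\,\ce^2}+\frac{144t^2H}{\ell^2\ce^2}. \tag*{\qedsymbol}
\]

\section{Auxiliary Results}\label{app:aux}

The first lemma is the standard bound for Stein's equation [\citet[Lemma 2.4]{chen2011}]. It concerns only a first-order linear differential equation.

\begin{lemma}\label{lem:stein}
If $\chi:\R\to[0,1]$ is $L$-Lipschitz, then the equation $\psi'(t)-t\psi(t)=\chi(t)-\int\chi\,d\Phi$ has a bounded solution such that $|\psi'|\le2$ and $\psi'$ is $2L$-Lipschitz.
\end{lemma}

Part (i) of the next lemma is a Marcinkiewicz--Zygmund type inequality; see \cite{rio2009} for a sharper constant. Part (ii) is a version of the inequality of \cite{vonbahr1965} that allows local dependence. All families are finite.

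\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(i)] Let $r>2$, and suppose that each $\xi_j\in L^r$ has mean zero given the others. Then
\[
\Big\|\sum_j\xi_j\Big\|_r^2\le2(r-1)\sum_j\|\xi_j\|_r^2.
\]
\item[(ii)] Let $0<\tau\le1$, let $\xi_j\ge0$ satisfy $\E\xi_j=1$ and $\E\xi_j^{1+\tau}\le M$, and let the weights $\pi_j\ge0$ sum to one. Suppose that each $\xi_j$ is independent of $(\xi_t)_{t\notin J_j}$ for a set $J_j$ with $\sum_{t\in J_j}\pi_t\le\theta$. Then
\[
\E\Big|\sum_j\pi_j\xi_j-1\Big|\le(2\theta^\tau M)^{1/(1+\tau)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x\spow{s}=|x|^s\operatorname{sign}(x)$.

(i) Let $S=\sum_j\xi_j$. The variable $S-\xi_j$ is the conditional mean of $S$ given $(\xi_t)_{t\ne j}$, so $\|S-\xi_j\|_r\le\|S\|_r$. Also $\E[\xi_j(S-\xi_j)\spow{r-1}]=0$. By the mean value theorem and H\"older's inequality,
\begin{align*}
\E|S|^r&=\sum_j\E\big[\xi_j\{S\spow{r-1}-(S-\xi_j)\spow{r-1}\}\big]\\
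&\le(r-1)\sum_j\E\big[\xi_j^2(|S|^{r-2}+|S-\xi_j|^{r-2})\big]\le2(r-1)\|S\|_r^{r-2}\sum_j\|\xi_j\|_r^2.
\end{align*}

(ii) Let $U=\sum_j\pi_j(\xi_j-1)$ and $R_j=\sum_{t\in J_j}\pi_t\xi_t$. Then $U-R_j$ is independent of $\xi_j$, and $0\le U\spow\tau-(U-R_j)\spow\tau\le2R_j^\tau$. Since $\|R_j\|_{1+\tau}\le\theta M^{1/(1+\tau)}$, H\"older's inequality gives
\[
\E|U|^{1+\tau}=\sum_j\pi_j\E\big[(\xi_j-1)\{U\spow\tau-(U-R_j)\spow\tau\}\big]\le2\sum_j\pi_j\E[\xi_jR_j^\tau]\le2\theta^\tau M.
\]
The claim follows from $\E|U|\le\|U\|_{1+\tau}$.
\end{proof}

\end{appendices}
\end{document}
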